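\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\model}{\mathbf{M}}
\newcommand{\half}[1]{\mathfrak{h}(#1)}
\newcommand{\up}{{\uparrow}}
\newcommand{\minus}{\smallsetminus}
\newcommand{\EE}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Subquadratic Update and Next-Step Planning\\ in Universal Memory Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal memory architecture of Guralnik and Koditschek learns implications among $n$ binary sensors and plans in the dual cubical complex. It uses quadratic space and quadratic time per cycle. We consider a planner which is asked for the next step towards a coherent target, and show that
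(1) their empirical snapshot, with a common learning threshold, can be maintained exactly and used for planning in deterministic worst-case time $O(n^{3/2+\eta})$ per cycle, for every $\eta>0$, and in linear time if boundedly many sensors change per cycle.
We also give a learning rule with a relative error parameter $\eps$, under which errors do not accumulate along chains of implications. For this rule,
(2) $O(ng)$ words and $O(ng^{1/2+\eta})$ time suffice when targets are drawn from $g$ designated sensors;
(3) if $\eps>0$ is prescribed only up to a constant factor, a randomized snapshot uses $O(\eps^{-1}n\log(nH/\delta))$ words and time per cycle, and fails with probability at most $\delta$ over $H$ cycles, even in closed loop;
(4) $\Omega(n\min\{g,1/\eps\})$ bits are necessary for $\eps\le 1/5$.

Whole projections, rather than single steps, are obtained in subquadratic time in two cases: exactly, for $\eps=0$ and models of dimension $n^{1-\Omega(1)}$; and in expectation, for a randomized record with fixed $\eps$ and polynomial $H$ and $1/\delta$.
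\end{abstract}

\section{Introduction}

\subsection{Motivation}
An agent with $n$ binary sensors may encounter exponentially many sensory states, so it needs a compressed account of its experience. Guralnik and Koditschek \cite{GK15} proposed recording only the implications between pairs of sensors. Such a record is a weak poc set, and its dual is a CAT(0) cubical complex $\model$, the {\it model space}. They showed that $\model$ is the smallest model accommodating every realization of the record, and that greedy planning in $\model$ follows shortest paths.

Their architecture takes $O(n^2)$ space and $O(n^2)$ time per update-execute cycle. Its later development \cite{GK18} has the same sequential bounds, and we know of no better general ones. The quadratic cost arises in three places: each observation increments $\Theta(n^2)$ counters, the implication graph is derived anew, and planning searches that graph.

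Yet an observation has only $n$ bits, and a reactive agent needs only its next move. We ask how much of the quadratic cost remains when the planner is asked for that move alone.

\subsection{Contribution}
A {\it step} towards a target names a sensor, up to observed equivalence, which is to be switched off. If the current observation is a vertex of $\model$, this switch is the first edge of a shortest path to the target (Lemma \ref{lem:step}). Targets are assumed coherent, that is, attainable in $\model$. Throughout, $\eta>0$ is an arbitrarily small constant.

\begin{itemize}
\item[{\bf (i)}] {\bf An Exact Subquadratic Cycle.} The empirical snapshot of \cite{GK15}, with a common threshold, can be updated and a step found in deterministic worst-case time $O(n^{3/2+\eta})$ and quadratic space. The weights, the poc set and the model space are those of \cite{GK15}, at all times and on every sequence of observations. The time is $O(n)$ if boundedly many sensors change per cycle. Both time and space are $O(n)$ if the targets are complete states (Theorem \ref{thm:exact}).

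\item[{\bf (ii)}] {\bf Inference Without Accumulation of Error.} With a threshold of order $1/n$, the rule of \cite{GK15} can infer an implication which fails a third of the time. Our {\it cone record} with parameter $\eps$ also tolerates exceptions, but each of its inferences fails on at most an $\eps$ fraction of the observations. It supports steps towards targets drawn from $g$ designated sensors in $O(ng)$ words and $O(ng^{1/2+\eta})$ time. For $\eps=0$ and models of dimension at most $d$, it yields the whole projection onto a target in time $O(\sqrt d\,n^{3/2+\eta})$ (Proposition \ref{prop:cone}, Theorem \ref{thm:exact}).

\item[{\bf (iii)}] {\bf Near-Linear Space and Time at Fixed Precision.} A randomized snapshot maintains a record lying between the cone records with parameters $\eps/100$ and $\eps$, and finds steps, in $O(\eps^{-1}n\log(nH/\delta))$ words and time per cycle. It fails with probability at most $\delta$ over $H$ cycles, even if the observations depend on the agent's memory. For fixed $\eps$ and polynomial $H$ and $1/\delta$, a variant lying between the parameters $0$ and $\eps$ supports the full propagation operation of \cite{GK15} in expected time $n^{2-\Omega(1)}$ (Theorem \ref{thm:sketch}).

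\item[{\bf (iv)}] {\bf Limits.} For $\eps\le1/5$, finding steps requires $\Omega(n\min\{g,1/\eps\})$ bits. For $\eps=0$, a deterministic cycle of cost $n^{2-\Omega(1)}$ would itself multiply Boolean matrices in subcubic time (Section \ref{sec:obstructions}).
\end{itemize}

\subsection{Overview and Related Literature}

\subsubsection{Planning in Cubings}
The underlying duality is due to Sageev \cite{Sageev} and Roller \cite{Roller}. Constructing geodesics by flipping minimal elements goes back to \cite{Sageev}, and is described in the appendix of \cite{GK15}. Ardila, Baker and Yatchak \cite{ABY} obtain geodesics from linear extensions of a poset. What we add is that firing counts supply a linear extension at no extra cost. With it, a step can be found by testing $O(n)$ edges of the implication graph, without building the graph or its transitive closure.

\subsubsection{Deferred Updates}
Buffering rank-one updates and applying them by fast matrix multiplication is a standard technique in dynamic algorithms \cite{Sankowski,BNS}, and Lemma \ref{lem:deferred}(a) is an instance of it. By itself it does not speed up the cycle of \cite{GK15}, whose planner may read the whole snapshot. Our exponents use the recent matrix multiplication bounds of \cite{OpenAI,ABZ}.

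\subsubsection{Approximate Implications and Sketches}
The cone record has the same form as almost stochastic dominance \cite{LL}, and it is transitive for the same reason as the order in Ekeland's variational principle \cite{Ekeland}.

For additive error $\eps$, a sample of $O(\eps^{-1}\log n)$ observations identifies the frequent pairs of sensors. Liberty, Mitzenmacher, Thaler and Ullman \cite{LMTU} and Price \cite{Price} show that this is essentially optimal, and our space bound adapts this kind of encoding argument to planners. Additive error is not enough for (iii): to tolerate exceptions and remain sound under transitive closure, we need error relative to the number of disagreements between two sensors.

Our snapshot uses min-wise sampling \cite{Broder}, and its update resembles that of the positional Burrows--Wheeler transform \cite{Durbin}. Martingale analysis of sampling under adaptive inputs follows an idea of Ben-Eliezer and Yogev \cite{BY}, who treat additive error.

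\subsection{Organization of the Paper}
Section \ref{sec:records} defines the records and the snapshots storing them. Section \ref{sec:control} treats planning, and contains the main theorems and the lower bounds. Section \ref{sec:discussion} discusses their scope. Appendix \ref{app:background} states the results we quote, and Appendix \ref{app:proofs} contains the longer proofs.

\section{Records: From Observation Counts to Compact Snapshots}\label{sec:records}

\subsection{Observation Model}
The sensorium $\Sigma$ has $2n$ elements, paired by a fixpoint-free involution $a\mapsto a^*$. A {\it complete selection} is a subset containing exactly one element of each pair. At each time $t=1,\dots,H$ the agent observes a complete selection $O_t$. Unless stated otherwise, the sequence is arbitrary. At time $t$ put
\begin{gather*}
w_{ab}=\#\{s\le t: a,b\in O_s\},\qquad w_a=w_{aa},\\
\mu(a,b)=w_{ab^*}+w_{a^*b}.
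\end{gather*}
We call $w_a$ the {\it weight} of $a$. The number $\mu(a,b)$ is the Hamming distance between the histories of $a$ and $b$, so it obeys the triangle inequality. Also,
\begin{equation}\label{eq:identity}
w_b-w_a=w_{a^*b}-w_{ab^*}=\mu(a,b)-2w_{ab^*}.
\end{equation}
The numbers $w_{ab},w_a,w_b,t$ determine $w_{ab^*},w_{a^*b},w_{a^*b^*}$. Write $a\equiv b$ if $\mu(a,b)=0$, and $[a]$ for the class of $a$. Note that $O_t$ is a union of classes.

Costs are measured on a word RAM with words of $O(\log(nH))$ bits. Thresholds are rationals fitting in a word. For the randomized snapshot, words have $O(\log(nH/\eps\delta))$ bits.

\begin{lemma}[Marginals]\label{lem:marginals}
The weights, a list of $\Sigma$ sorted by weight, and the classes can be maintained in $O(n)$ words and $O(n)$ time per observation.
\end{lemma}
\begin{proof}
Split the list according to membership in $O_t$ and increment the weights in $O_t$. Both sublists remain sorted, so they can be merged in linear time. Split each class according to membership in $O_t$.
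\end{proof}

\subsection{The Model Spaces}
\begin{defn}[Record]
A {\it record} at time $t$ is a relation $\to$ on $\Sigma$, depending only on the classes of its arguments, such that
\[
a\to b\quad\Longrightarrow\quad b^*\to a^*\ \text{ and }\ w_a<w_b.
\]
Its {\it order} $\le$ is the transitive closure of the union of $\to$ and $\equiv$. The record is {\it transitive} if $a\le b$ implies $a\to b$ or $a\equiv b$. A {\it test} decides whether $a\to b$ for one given pair.
\end{defn}

The classes, with a least and a greatest element adjoined, form a weak poc set. Write $\up T$ for the set of $b$ with $a\le b$ for some $a\in T$. A set is {\it coherent} if it contains no $a,b$, possibly equal, with $a\le b^*$.

The vertices of the model space $\model$ are the coherent complete selections. Equivalently, they are the complete selections $u$ with $\up u=u$. For complete selections $u,v$ which are unions of classes, let $\Delta(u,v)$ be the number of classes in $u\minus v$. Two vertices are adjacent when $\Delta(u,v)=1$. The set of vertices containing $T$ is denoted by $\half T$.

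\subsection{Threshold Records and Cone Records}

\subsubsection{The Threshold Record}
The empirical snapshot of \cite{GK15} with a common threshold $\tau$, with observed equivalences included as in that paper, gives the relation
\[
a\to b\iff w_{ab^*}<\min\{\tau t,\,w_{ab},\,w_{a^*b},\,w_{a^*b^*}\}.
\]
By \eqref{eq:identity} this is a record. We call it the {\it threshold record}.

\subsubsection{Example: Accumulation of Error}
Let $L\ge3$, and let the agent visit each of the positions $0,\dots,3L-1$ once. For $0\le i\le L$, let $a_i$ be on in the interval $[i,L+2i)$. For the pair $a_i,a_{i+1}$ we have $w_{a_ia_{i+1}^*}=1$, and the other three counts are at least $2$. Hence $a_0\to a_1\to\dots\to a_L$ whenever $\tau>1/(3L)$. But $a_0$ is on a third of the time, and never together with $a_L$.

\subsubsection{The Cone Record}
For $0\le\eps<1/2$ define
\[
a\le_\eps b\iff w_{ab^*}\le\eps\,\mu(a,b).
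\]
The {\it cone record} has $a\to b$ when $a\le_\eps b$ and $a\not\equiv b$.

\begin{prop}[Cone Records]\label{prop:cone}
The cone record is a transitive record with order $\le_\eps$, and $a\le_\eps b$ implies $w_{ab^*}\le\eps t$. For $\eps=0$, its model has the smallest vertex set among the models of records containing $O_1,\dots,O_t$.
\end{prop}
\begin{proof}
By \eqref{eq:identity}, $a\le_\eps b$ is equivalent to
\[
(1-2\eps)\,\mu(a,b)\le w_b-w_a.
\]
Thus $a\to b$ implies $w_a<w_b$. Adding two such inequalities and applying the triangle inequality gives transitivity. The definition depends only on classes and is unchanged by $(a,b)\mapsto(b^*,a^*)$. The error bound follows from $\mu\le t$.

Finally, $\le_0$ consists of exactly the implications which no observation violates. So its model contains the observations, and every other order with this property is contained in $\le_0$.
\end{proof}

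\subsubsection{Learning by Random Actions}
Suppose $O_t$ is a function of the state of a finite irreducible Markov chain with stationary law $\pi$. Let $\pi(ab)$ be the stationary probability that $a$ and $b$ are both on. The {\it true order} consists of the pairs with $\pi(ab^*)=0$. Let $\eps_0>0$ be the least value of $\pi(ab^*)/(\pi(ab^*)+\pi(a^*b))$ over the remaining pairs.

\begin{prop}[Convergence]\label{prop:learning}
Let $0\le\eps<\min\{\eps_0,1/2\}$. Except with probability exponentially small in $t$, every order between $\le_0$ and $\le_\eps$ at time $t$ equals the true order.
\end{prop}
\begin{proof}
A true implication is never violated, so it belongs to $\le_0$. For any other pair, the function $\phi=(1-\eps)\mathbf 1_{ab^*}-\eps\mathbf 1_{a^*b}$ has positive stationary mean. The relation $a\le_\eps b$ says that the sum of $\phi$ along the trajectory is at most $0$. Apply (F4) of Appendix \ref{app:background} and a union bound over the pairs.
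\end{proof}

\subsection{Deferred Snapshots}
Fix a non-empty set $G\subseteq\Sigma$ of {\it designated sensors}, and let $g=|G|$. Let $\Delta_t=|O_t\minus O_{t-1}|$, with $\Delta_1=0$.

\begin{lemma}[Deferred Counting]\label{lem:deferred}
The counts $w_{ab}$ with $a\in\Sigma$ and $b\in G$ can be maintained exactly and deterministically in $O(ng)$ words, after $O(ng)$ initialization. Either of the following worst-case costs can be achieved:
\begin{enumerate}
\item[(a)] $O(ng^{1+\eta}/B)$ per observation and $O(B)$ per count read, for any chosen integer $1\le B\le\lceil\sqrt g\rceil$;
\item[(b)] $O(n(1+\Delta_t))$ for the observation $O_t$ and $O(1)$ per count read.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:deferred}. \end{proof}

\subsection{Lexicographic Snapshots}
We now dispense with the pairwise counts.

\begin{defn}[Lexicographic Snapshot]
Fix $k\ge1$. After receiving $O_s$, draw fresh independent {\it priorities} $U_{s,1},\dots,U_{s,k}$, uniform in $[0,1]$. For $a\not\equiv b$ and $1\le i\le k$, consider the times $s\le t$ at which exactly one of $a,b$ was on, and take the one with least $U_{s,i}$. Write $a\prec_i b$ if $b$ was on at that time. Put
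\[
N(a,b)=\#\{i: b\prec_i a\},
\]
with $N(a,b)=0$ when $a\equiv b$.
\end{defn}

Thus $\prec_i$ is the lexicographic order of the sensor histories, with time rearranged by the $i$-th priorities. It is a linear order on the classes, and $N(a,b)=N(b^*,a^*)$.

\begin{lemma}[Lexicographic Update]\label{lem:lex}
The ranks of all sensors in $\prec_1,\dots,\prec_k$ can be maintained by storing $O(nk)$ ranks and priorities, with $O(nk)$ operations per observation. Priorities are only copied and compared.
\end{lemma}
\begin{proof} See Appendix \ref{app:lex}. \end{proof}

For a sequence of observations fixed in advance, $N(a,b)$ is binomial with mean $kw_{ab^*}/\mu(a,b)$. This fails for an agent which acts on its memory, since its later observations depend on earlier priorities. The next result covers that case.

\begin{prop}[Closed-Loop Accuracy]\label{prop:accuracy}
Let $0<\eps<1/2$, $0<\delta<1$ and
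\[
k=\lceil27\eps^{-1}\ln(32n^2H^2/\delta)\rceil.
\]
Allow each observation to depend on all priorities drawn before it. With probability at least $1-\delta/2$, at all times $t\le H$ and for all $a,b\in\Sigma$,
\[
a\le_{\eps/100}b\ \Longrightarrow\ N(a,b)\le\eps k/8\ \Longrightarrow\ a\le_\eps b.
\]
\end{prop}
\begin{proof} See Appendix \ref{app:accuracy}. \end{proof}

\section{Control with Compact Snapshots}\label{sec:control}

\subsection{Statement of the Planning Problem}
In each cycle the agent receives $O=O_t$ and updates its record. It may then be given a target $T\subseteq\Sigma$, assumed coherent in the updated record. If $T\subseteq O$ the target has been reached. Otherwise the agent must return a step.

\begin{defn}[Step]
A {\it step} from $O$ towards $T$ is a class $[c]\subseteq O$ such that
\begin{enumerate}
\item[(S1)] $c\le b^*$ for some $b\in T$;
\item[(S2)] no $a\in O$ satisfies $a\to c$.
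\end{enumerate}
\end{defn}

By (S1), $c^*\in\up T$, so $c^*$ is among the subgoals listed by the planner of \cite{GK15}. By (S2), it can be attained at once. To make this precise, say that a selection {\it violates} $x\to y$ if it contains $x$ but not $y$.

\begin{lemma}[Steps are Geodesic]\label{lem:step}
Let $[c]$ be a step and let $O'=(O\minus[c])\cup[c^*]$. Then $\Delta(O',v)=\Delta(O,v)-1$ for every $v\in\half T$, and every arrow violated by $O'$ is violated by $O$. In particular, if $O$ is a vertex of $\model$, then $O'$ is the next vertex of a shortest path from $O$ to $\half T$.
\end{lemma}
\begin{proof}
Take $b$ as in (S1). Since $b\le c^*$, every $v\in\half T$ contains $[c^*]$. This proves the first claim.

Suppose $O'$ violates $x\to y$ and $O$ does not. Then $x\in[c^*]$ or $y\in[c]$. A complete selection violates $x\to y$ exactly when it violates $y^*\to x^*$, so we may assume $y\in[c]$. Then $x\to c$, and (S2) gives $x\notin O$. As $x\in O'$, we get $x\in[c^*]$. Thus $b\le c^*\le c\le b^*$, contradicting the coherence of $T$.

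The last claim follows because $\Delta$ is the path metric of $\model$, by (F1).
\end{proof}

The first two claims hold even when $O$ is incoherent. The planner therefore has no need to compute a coherent projection of $O$.

\subsection{Reactive Planning by a Single Sweep}

\begin{lemma}[Sweep Lemma]\label{lem:sweep}
Given the data of Lemma \ref{lem:marginals}, a step can be found in $O(n)$ time and
\begin{enumerate}
\item[(a)] at most $n$ tests, for any record;
\item[(b)] at most $n$ tests, all of the form $a\to b^*$ for a single $b\in T$, if the record is transitive;
\item[(c)] no tests, if $T$ is a vertex of $\model$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $b\in T\minus O$ and set $c:=b^*$. Visit the elements $a$ of $O$ once each, in order of non-increasing weight. Whenever $a\to c$, set $c:=a$. Throughout, $c\in O$ and $c\le b^*$, and each replacement lowers the weight of $c$.

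Let $c$ be the final value, and suppose $a\in O$ satisfies $a\to c$. Then $w_a<w_c$, so $c$ was already the current value when $a$ was visited. It would then have been replaced, a contradiction.

(b) Choose $b\in T\minus O$, and take $c$ of least weight in $\{a\in O:a\le b^*\}$. This set contains $b^*$. Any $a\in O$ with $a\to c$ would be a lighter member of it.

(c) Take $c$ of least weight in $O\minus T$. Then $c^*\in T$, giving (S1). If $a\in O$ and $a\to c$, then $a\notin T$, because $\up T=T$ and $c\notin T$. So $a$ would be a lighter member of $O\minus T$.
\end{proof}

\begin{lemma}[Whole Projections]\label{lem:projection}
Let the record be transitive and let $O$ be a vertex of $\model$. Suppose $\min\{|T|,\dim\model\}\le d$, where $d\ge1$. Then the closest point of $\half T$ to $O$ can be found in $O(dn)$ time and $O(dn)$ tests, each involving an element of $T$.
\end{lemma}
\begin{proof}
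Start with $U=\varnothing$ and visit $T\minus O$ in order of non-decreasing weight. Whenever the visited element $b$ is not in $U$, {\it expand} it by adding $\up b$ to $U$. This takes $2n$ tests. At the end $U=\up(T\minus O)$.

Let $b$ be expanded before $b'$. Then $b\le b'$ fails by construction, and $b'\le b$ fails because $w_b\le w_{b'}$ and $b\not\equiv b'$. Coherence of $T$ excludes $b\le b'^*$ and $b\le b^*$. Coherence of $O$, which contains $b^*$ and $b'^*$, excludes $b^*\le b'$ and $b^*\le b$. So the expanded elements are proper and cross pairwise. By (F1) there are at most $d$ of them.

We have $\up T=U\cup\up(T\cap O)$ and $\up(T\cap O)\subseteq O$. For $x\in\up(T\cap O)$, the element $x^*$ lies neither in $O$ nor, by coherence of $T$, in $U$. Hence
\[
(O\cup\up T)\minus(\up T)^*=(O\cup U)\minus U^*,
\]
and the left side is the closest point, by (F1).
\end{proof}

\subsection{The Cost of a Cycle}

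\begin{thm}[Exact Architecture]\label{thm:exact}
Consider either the threshold record with $G=\Sigma$, or a cone record with any non-empty $G\subseteq\Sigma$. Let the targets be coherent subsets of $G$. Each of (a)--(d) is achieved by a deterministic agent with $O(ng)$ words and $O(ng)$ initialization, on every sequence of observations.
\begin{enumerate}
\item[(a)] An update and a step take worst-case time $O(ng^{1/2+\eta})$. For $G=\Sigma$ this is $O(n^{3/2+\eta})$.
\item[(b)] For the cone record with $\eps=0$, suppose $d\ge1$ is given and $\min\{|T|,\dim\model\}\le d$ in every cycle. Then an update and the whole projection of $O_t$ onto $\half T$ take worst-case time $O(\sqrt d\,ng^{1/2+\eta})$.
\item[(c)] The tasks in (a) and (b) can also be done in time $O(n(1+\Delta_t))$ and $O(n(d+\Delta_t))$, respectively.
\item[(d)] For the cone record with $\eps=0$ and $G=\Sigma$, the first $t$ updates and steps take total time $O(n^{5/4+\eta}t+n^3)$.
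\end{enumerate}
If instead all targets are vertices of $\model$, then for either record $O(n)$ words and $O(n)$ time per cycle suffice for finding steps.
\end{thm}
\begin{proof}
Maintain the data of Lemma \ref{lem:marginals}. For both records, a test then reduces to reading one count. Use Lemma \ref{lem:sweep}(a) for the threshold record and Lemma \ref{lem:sweep}(b) for cone records. In the latter case, and in Lemma \ref{lem:projection}, only counts $w_{ab}$ with $b\in G$ are needed.

For (a), apply Lemma \ref{lem:deferred}(a) with $B=\lceil\sqrt g\rceil$.

For (b), $O_t$ is a vertex by Proposition \ref{prop:cone}, so Lemma \ref{lem:projection} applies. We may assume $d\le g$. The cost is $O(ng^{1+\eta}/B+dnB)$, and we take $B=\lceil\sqrt{g/d}\rceil$.

For (c), use Lemma \ref{lem:deferred}(b) instead.

For (d), note that $c\le_0b^*$ means $w_{cb}=0$. Keep a table of permanent marks on pairs known to have positive count, and a buffer of recent observations. Every $n$ cycles, mark all pairs occurring in the buffer by one matrix product, and empty the buffer. By (F2) this costs $O(n^{9/4+\eta})$.

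To find a step, choose $b\in T\minus O$ and visit the elements $c\in O$ in order of non-decreasing weight. Skip $c$ if $(c,b)$ is marked. Otherwise search the buffer, in time $O(n)$, for an observation containing both. If there is one, mark the pair and continue. If there is none, return $[c]$. This is the choice made in Lemma \ref{lem:sweep}(b). Every search but the last in a cycle creates a new mark, which happens at most $4n^2$ times in all. The bound follows.

The final assertion is Lemma \ref{lem:sweep}(c).
\end{proof}

\begin{remark}
The exponents above rest on the 2026 preprints quoted in (F2). The earlier bound $\omega(1,0.5275,1)<2.055$ of \cite{ADVXXZ}, used in the same proof with $B=\lceil g^{0.5275}\rceil$, gives $O(ng^{0.5275})$ in (a). Part (c), the final assertion and the next theorem use no matrix multiplication.
\end{remark}

\begin{thm}[Near-Linear Architecture]\label{thm:sketch}
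Let $0<\eps<1/2$ and $0<\delta<1$. There is a randomized agent using $O(\eps^{-1}n\log(nH/\delta))$ words, and the same order of worst-case time per cycle, for which the following hold with probability at least $1-\delta$ at all times $t\le H$. The observations may depend on the agent's memory.
\begin{enumerate}
\item[(a)] Its memory represents a record whose order contains $\le_{\eps/100}$ and is contained in $\le_\eps$.
\item[(b)] It also represents a transitive record whose order contains $\le_0$ and is contained in $\le_\eps$.
\item[(c)] In either record, it returns a step towards any coherent target $T\subseteq\Sigma$.
\end{enumerate}
Suppose further that $\eps$ is fixed and $H,1/\delta\le n^C$. Then any signal, coherent or not, can be propagated over the record in (b) in expected time $O(n^{2-\gamma})$ and space $O(n^{1+\eta})$, where $\gamma=\gamma(\eps,C,\eta)>0$.
\end{thm}
\begin{proof}
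Keep the marginals and a lexicographic snapshot with $k$ as in Proposition \ref{prop:accuracy}. Store only the first $\lceil\log_2(2kH^2/\delta)\rceil$ bits of each priority. Except with probability $\delta/2$, no two stored priorities with the same index $i$ coincide, so all comparisons are correct. Assume this and the conclusion of Proposition \ref{prop:accuracy}.

For $\theta\in\{\eps k/8,0\}$, let $a\to b$ mean that $a\not\equiv b$ and $N(a,b)\le\theta$. Every such arrow is an arrow of the cone record $\le_\eps$, so it increases weight. Since $N(a,b)=N(b^*,a^*)$, we have a record. Its order is contained in $\le_\eps$, because $\le_\eps$ is transitive.

For $\theta=\eps k/8$ the order contains $\le_{\eps/100}$, proving (a). The condition $N(a,b)=0$ says that the rank of $a$ is at most that of $b$ in each of the $k$ orders. This condition is transitive and holds whenever $w_{ab^*}=0$, proving (b). A test costs $O(k)$, so Lemmas \ref{lem:lex} and \ref{lem:sweep}(a) give (c) and the resource bounds.

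By \eqref{eq:propagation}, propagating $T$ reduces to computing $\up T$. Represent each sensor by its vector of $k$ ranks. For $\theta=0$, we have $b\in\up T$ exactly when the vector of $b$ dominates that of some element of $T$. Under the further assumptions $k=O(\log n)$. Build the structure of (F3) on $T$ with fresh randomness, and query it with each of the $2n$ sensors.
\end{proof}

The greedy planner of \cite{GK15} performs one propagation for the state, one for the target and one for each candidate action. For a bounded number of actions, the last assertion therefore makes its entire cycle subquadratic over the record in (b).

\subsection{Obstructions to Further Savings}\label{sec:obstructions}
Both bounds use one construction. Name the sensors $x_1,\dots,x_m$ and $y_1,\dots,y_r$, where $m+r=n$. Let $Z_0$ be the observation with every $x$ off and every $y$ on. Obtain $Z_j$ from $Z_0$ by switching $y_j$ off, and $E_i$ from $Z_0$ by switching $x_i$ on.

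\begin{lemma}[Reading a Bit from a Step]\label{lem:gadget}
Suppose the observations include $Z_0,\dots,Z_r$, the current one is $E_i$, and the record has order $\le_0$. If some observation had $x_i$ on and $y_j$ off, then the only step towards $\{y_j^*\}$ is $[y_j]$. Otherwise the only step is $[x_i]$, and $[x_i]\ne[y_j]$.
\end{lemma}
\begin{proof}
The target is coherent because $y_j^*\in Z_j$. The observation $Z_j$ refutes $c\le_0y_j$ for every $c\in E_i$ other than $x_i$ and $y_j$, and $Z_0$ shows that $x_i\not\equiv y_j$. In the first case $x_i$ fails (S1). In the second, $x_i\le_0y_j$. A chain of arrows from $[x_i]$ to $[y_j]$ then lies in the vertex $E_i$, so $y_j$ fails (S2). A step exists by Lemma \ref{lem:sweep}.
\end{proof}

\begin{prop}[Space]\label{prop:space}
Let $n\ge2$ and $0\le\eps\le1/5$. Suppose that, for every sequence of observations and every coherent target $\{b\}\subseteq G$ not yet reached, an agent returns with probability at least $2/3$ a step in some record with order between $\le_0$ and $\le_\eps$. Then, if $H\ge n+2$, it uses $\Omega(n\min\{g,1/\eps\})$ bits, where $1/0=\infty$.
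\end{prop}
\begin{proof}
Let $r=\min\{\lceil g/2\rceil,\lfloor n/2\rfloor,\lfloor1/(5\eps)\rfloor\}$, and name the sensors so that every $y_j^*$ is in $G$. Let $A$ be a uniformly random Boolean $m\times r$ matrix. Present $Z_0,\dots,Z_r$. Then, for each $j$, present $Z_j$ with the sensors $\{x_i:A_{ij}=1\}$ switched on. Let $W$ be the resulting memory state.

Now present any $E_i$ with target $\{y_j^*\}$. At this time $t=2r+2\le4r$, so $\eps t<1$ and the orders $\le_\eps$ and $\le_0$ coincide. By Lemma \ref{lem:gadget}, the answer reveals $A_{ij}$ with probability at least $2/3$. Fano's inequality gives $I(A_{ij};W)\ge1-h_2(1/3)>0$, where $h_2$ is binary entropy. The entries are independent, so
\[
I(A;W)\ge\sum_{i,j}I(A_{ij};W)=\Omega(mr).
\]
Finally, $m\ge n/2$ and $r=\Omega(\min\{g,1/\eps\})$.
\end{proof}

Up to logarithmic factors, the space bound $O(ng)$ is therefore optimal for $\eps=0$, and that of Theorem \ref{thm:sketch} is optimal for $1/n\le\eps\le1/5$ and $\delta\le1/3$. The next proof uses the blocking device of \cite{VW}.

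\begin{prop}[Time]\label{prop:time}
Suppose a deterministic agent finds steps for $\le_0$ and $G=\Sigma$, with $O(n^2)$ initialization and $O(n^{2-\gamma})$ time per cycle, where $0<\gamma\le1$. Then it yields an algorithm multiplying Boolean $L\times L$ matrices in time $O(L^{3-\gamma/2})$.
\end{prop}
\begin{proof}
Take $m=r=\lceil\sqrt L\rceil$ and split the product $PQ$ into $O(L)$ blocks of size $m\times r$. For each block, start a new agent and present $Z_0,\dots,Z_r$. For $s=1,\dots,L$, present the observation with $x_i$ on iff $P_{is}=1$, and $y_j$ off iff $Q_{sj}=1$.

Then, for each entry $(i,j)$ of the block, present $E_i$ with target $\{y_j^*\}$. These observations have every $y$ on, so by Lemma \ref{lem:gadget} the answer is $[y_j]$ exactly when $(PQ)_{ij}=1$. Each block takes $O(L)$ cycles, each of cost $O(L^{1-\gamma/2})$.
\end{proof}

\section{Discussion}\label{sec:discussion}

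\subsection{Relation to the Original Guarantees}
For the threshold record, Theorem \ref{thm:exact} changes only storage and planning, so every statement about the learned poc set remains as it was. The other records also define weak poc sets. The universality and homotopy results of \cite{GK15} depend only on a poc set and its realization, and so apply to them under the same hypotheses. Proposition \ref{prop:learning} supplies learning to arbitrary precision.

\subsection{What Remains Quadratic}
A step carries less information than the full list of subgoals computed in \cite{GK15}. Theorem \ref{thm:exact}(b) and the last part of Theorem \ref{thm:sketch} recover that list under their stated assumptions. Also, for a transitive record, any single coordinate of a propagation costs $O(n)$ tests. With $G=\Sigma$, the agent can thus check whether a given action is predicted to achieve $c^*$, at the same order of cost as finding the step.

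We do not obtain a subquadratic algorithm for exact propagation of an arbitrary signal over the threshold record, and we do not claim that the exponent $3/2$ is optimal. Discounted snapshots are not treated. As in \cite{GK15}, planned paths lie in the model space, and may pass through vertices which no state of the environment realizes.

\section{Conclusion}
Sorting sensors by their firing counts lets an agent choose its next step from linearly many entries of its snapshot. The snapshot can then be updated lazily, which lowers the cost of an exact cycle from $O(n^2)$ to $O(n^{3/2+\eta})$. Measuring error relative to disagreement makes the record transitive. At fixed precision, such a record can be approximated from logarithmically many linear orders, in space that is optimal up to logarithmic factors.

\appendices

\section{A Primer on the Results Used}\label{app:background}

\noindent{\bf (F1) Duality} (\cite{Sageev,Roller}; see also the appendices of \cite{GK15}).
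The function $\Delta$ is the path metric on the vertices of $\model$. If $T$ is coherent, then $\half T$ is non-empty, and its closest point to a vertex $u$ is $(u\cup\up T)\minus(\up T)^*$.

An element $a$ is {\it proper} if neither $a\le a^*$ nor $a^*\le a$. Proper elements $a,b$ {\it cross} if none of $a\le b$, $b\le a$, $a\le b^*$, $a^*\le b$ holds. A pairwise crossing family has at most $\dim\model$ elements.

In \cite{GK15}, {\it propagating} a signal $T$ with load $S$ means computing
\begin{equation}\label{eq:propagation}
(S\cup\up T)\minus(\up T)^*.
\end{equation}
The coherent projection of $O$ is the case $S=\varnothing$, $T=O$.

\medskip
\noindent{\bf (F2) Matrix multiplication.}
Let $\omega(1,\beta,1)$ be the exponent of the bilinear complexity of multiplying an $m\times m^\beta$ matrix by an $m^\beta\times m$ matrix. It is the same over all fields of characteristic zero. We use $\omega(1,1,1)\le9/4$ \cite{OpenAI} and $\omega(1,1/2,1)=2$ (\cite[Sec.~4.6]{ABZ}; see also \cite[Cor.~3.13]{Li} and \cite{Uznanski}).

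\medskip
\noindent{\bf (F3) Range searching} \cite{Chan}.
For constants $c\ge2$ and $\eta>0$, a set of at most $m$ points in dimension $c\log m$ can be preprocessed in time and space $O(m^{1+\eta})$ so that any fixed orthogonal range emptiness query is answered in expected time $m^{1-1/O(c\log c)}$.

\medskip
\noindent{\bf (F4) Large deviations} \cite[Sec.~3.1]{DZ}.
Let $(X_s)$ be a finite irreducible Markov chain and let $\phi$ have positive stationary mean. There are $C,c>0$ such that $\Pr[\sum_{s\le t}\phi(X_s)\le0]\le Ce^{-ct}$ for every $t$ and every initial state.

\section{Proofs of Technical Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:deferred}}\label{app:deferred}

(a) By (F2) there are a constant $p\ge2$ and a rational bilinear algorithm multiplying a $p^2\times p$ matrix by a $p\times p^2$ matrix with at most $p^{4+2\eta}$ multiplications. Apply it recursively to depth $\lceil\log_{p^2}g\rceil$, padding with zeros. This multiplies a $g\times B$ zero-one matrix by a $B\times g$ one in $O(g^{2+\eta})$ operations.

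After clearing denominators in the base algorithm, all intermediate integers fit in $O(1)$ words. If the recursive calls are executed one at a time, the workspace is a geometric sum of size $O(g^2)$.

Divide time into epochs of $B$ cycles. Let $X_e$ be the $2n\times B$ incidence matrix of the observations of epoch $e$, and let $Y_e$ consist of its rows indexed by $G$. The contribution of that epoch to the counts is $X_eY_e^{\mathsf T}$. Splitting $X_e$ into $\lceil2n/g\rceil$ blocks of rows, we compute it in time $O(ng^{1+\eta})$ and space $O(ng)$.

During epoch $e+1$, keep a table $A$ of the counts from the epochs before $e$, together with the observations of epochs $e$ and $e+1$. A count is an entry of $A$ plus at most $2B$ terms, so it can be read in time $O(B)$. Meanwhile compute $A+X_eY_e^{\mathsf T}$ in a second table, spreading the work evenly over the $B$ cycles. At the end of the epoch, exchange the tables and discard the observations of epoch $e$.

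(b) Let $y_{ab}(t)$ be the indicator of $a,b\in O_t$. Store $O_t$ and the numbers $C_{ab}(t)=w_{ab}(t)-t\,y_{ab}(t)$, from which a count can be read in constant time. We have $C_{ab}(1)=0$ and
\[
C_{ab}(t)=C_{ab}(t-1)+(t-1)\bigl(y_{ab}(t-1)-y_{ab}(t)\bigr).
\]
An entry changes only if $a$ or $b$ changes value, and there are $O(n\Delta_t)$ such entries. \qed

\subsection{Proof of Lemma \ref{lem:lex}}\label{app:lex}

Fix $i$. Let $p(a,b)$ be the least $i$-th priority of a time at which $a$ and $b$ disagree, or $\infty$ if there is none. Store a list of $\Sigma$ sorted by $\prec_i$, together with the {\it gaps}, which are the values of $p$ on consecutive elements. Sensors whose rearranged histories share a given prefix form an interval of the list. Hence $p(a,b)$ is the least gap between $a$ and $b$.

Suppose $O$ arrives with priority $U$. Cut the list at every gap smaller than $U$. The resulting blocks are the maximal sets of sensors agreeing at all times of priority below $U$. So the order of the blocks and the gaps between them do not change.

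Within a block, the new observation is the first possible disagreement. Place the elements outside $O$ before those in $O$, keeping the old order within each part. If both parts are non-empty, the gap between them is $U$. Two consecutive elements of one part agree on $O$, so their gap is the least old gap between them. One pass through the block for each part, keeping a running minimum, finds all these gaps.

A final pass assigns ranks, equal across infinite gaps. The cost is $O(n)$ for each $i$. \qed

\subsection{Proof of Proposition \ref{prop:accuracy}}\label{app:accuracy}

The claim is trivial when $a\equiv b$. Fix distinct $a,b$ and $1\le j\le H$. We consider the times at which $\mu(a,b)=j$. If fewer than $j$ disagreements occur by time $H$, extend the sequence by observations separating $a$ from $b$, with fresh priorities.

Number the disagreements $r=1,\dots,j$. Let $\ell_r=1$ if $a$ is on at the $r$-th disagreement, and $\ell_r=0$ otherwise. Let $V_{r,1},\dots,V_{r,k}$ be its priorities. Let $\mathcal G_r$ be the $\sigma$-algebra of everything preceding their drawing, including $\ell_r$.

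Whether a time is a disagreement is decided before its priorities are drawn. So, given $\mathcal G_r$, the $V_{r,i}$ are independent and uniform. In particular, all the $V_{r,i}$ are independent, although the labels may depend on earlier ones.

Put $f=\frac1j\sum_r\ell_r$. When $\mu(a,b)=j$, the relation $a\le_\eps b$ means $f\le\eps$. Write $N$ for the value of $N(a,b)$ at such times.

\subsubsection{An exponential inequality}
Let $p_{r,i}=\min_{s\le r}V_{s,i}$, with $p_{0,i}=1$. Let $L_{r,i}$ be the label of the disagreement attaining this minimum, with $L_{0,i}=0$. Define
\begin{gather*}
Y_{r,i}=L_{r,i}(1-p_{r,i})^{j-r},\\
D_{r,i}=\int_0^{p_{r-1,i}}(1-x)^{j-r}\,dx,\qquad
D=\sum_{r,i}\ell_rD_{r,i}.
\end{gather*}
Then $Y_{0,i}=0$, $Y_{j,i}\in\{0,1\}$ and $N=\sum_iY_{j,i}$. Distinguishing whether or not $V_{r,i}$ is a new minimum gives
\[
\EE[Y_{r,i}\mid\mathcal G_r]=Y_{r-1,i}+\ell_rD_{r,i}.
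\]
Let $\lambda>-1$. Since $\lambda^2Y_{r-1,i}\ell_rD_{r,i}\ge0$ and $1+\lambda Y_{r-1,i}>0$,
\begin{align*}
\EE[1+\lambda Y_{r,i}\mid\mathcal G_r]
&\le(1+\lambda Y_{r-1,i})(1+\lambda\ell_rD_{r,i})\\
&\le(1+\lambda Y_{r-1,i})\,e^{\lambda\ell_rD_{r,i}}.
\end{align*}
Given $\mathcal G_r$, the variables $Y_{r,1},\dots,Y_{r,k}$ are independent and the numbers $\ell_rD_{r,i}$ are determined. Therefore
\[
\prod_{i=1}^k\Bigl[(1+\lambda Y_{r,i})\exp\Bigl(-\lambda\sum_{s\le r}\ell_sD_{s,i}\Bigr)\Bigr]
\]
is a positive supermartingale in $r$ starting at $1$. Taking $r=j$ gives
\begin{equation}\label{eq:exp}
\EE\bigl[(1+\lambda)^Ne^{-\lambda D}\bigr]\le1.
\end{equation}

\subsubsection{Comparing $D$ with $fk$}
The numbers $D_{r,i}$ depend only on the priorities. For every $r$,
\[
jD_{r,i}\ge j\int_0^{p_{j,i}}(1-x)^{j-1}\,dx=1-(1-p_{j,i})^j.
\]
The right sides, for $i=1,\dots,k$, are independent and uniform in $[0,1]$. By Hoeffding's inequality their sum is at least $k/4$, except with probability $e^{-k/8}$.

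For an upper bound, fix $r$. If $r-1\le j/2$, then $jD_{r,i}\le j/(j-r+1)\le2$. Otherwise $jD_{r,i}\le jp_{r-1,i}$, and $\Pr[jp_{r-1,i}>y]\le e^{-y/2}$ for all $y\ge0$. In both cases $\EE e^{jD_{r,i}/4}\le2$. Independence over $i$ and Markov's inequality give
\[
\Pr\Bigl[\sum_ijD_{r,i}>4k\Bigr]\le(2/e)^k\le e^{-0.3k}.
\]
So, except with probability $e^{-k/8}+je^{-0.3k}$, we have $k/4\le\sum_ijD_{r,i}\le4k$ for every $r$. Multiplying by $\ell_r/j$ and summing over $r$ gives
\begin{equation}\label{eq:drift}
fk/4\le D\le4fk,
\end{equation}
however the labels were chosen.

\subsubsection{The two kinds of error}
Suppose \eqref{eq:drift} holds, $f>\eps$ and $N\le\eps k/8$. Then
\[
2^{-N}e^{D/2}\ge(e/2)^{\eps k/8}\ge e^{\eps k/27}.
\]
By \eqref{eq:exp} with $\lambda=-1/2$, this event has probability at most $e^{-\eps k/27}$.

Suppose \eqref{eq:drift} holds, $f\le\eps/100$ and $N>\eps k/8$. Then
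\[
2^Ne^{-D}\ge2^{\eps k/8}e^{-\eps k/25}\ge e^{\eps k/27}.
\]
By \eqref{eq:exp} with $\lambda=1$, the same bound applies.

The probability of failure for the triple $(a,b,j)$ is thus at most $(H+3)e^{-\eps k/27}\le4He^{-\eps k/27}$. There are at most $4n^2H$ triples, and $16n^2H^2e^{-\eps k/27}\le\delta/2$ by the choice of $k$. \qed

\end{document}
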